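\documentclass[prx,onecolumn,longbibliography,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\ip}[2]{\langle{#1}|{#2}\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\begin{document}

\title{A square-root law for the classical memory needed to track random quantum sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much must an observer remember to follow a quantum process? A pure, finitely-correlated sequence of quantum outputs is generated by a memory whose entropy $C_q$ is the entanglement between past and future. We determine the classical memory needed to track this generator by measuring its outputs one at a time, when the generator is a Haar-random isometry with large memory dimension $D$ and fixed output dimension $d\geq3$. With probability tending to one, the cost at any fixed fidelity strictly between zero and one is $\sqrt D\approx2^{C_q/2}$ \emph{bits}, up to powers of $\log D$. A finite-state observer using one fixed measurement attains this, and no adaptive strategy does better. Joint measurement of long blocks of outputs needs only $\log_2D$ bits. The lower bound also holds for $d=2$. It implies that $b$ bits of a local measurement record carry at most $2\log_2(1+b)+O(\log\log D)$ bits of information about the quantum future. The cost stays exponential in $C_q$ when the observer also has $(1/3-\varepsilon)C_q$ qubits of memory.
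\end{abstract}
\maketitle

\section{Introduction}

A small quantum system can look very complicated once it is measured. Is this the fault of the measurement? An observer who knows the dynamics is free to change basis at every step, in response to everything seen so far. One might hope that a good enough strategy keeps the system within a simple family of states. We show that for typical dynamics no such strategy exists, and we find how much memory the best one needs.

Computational mechanics measures the structure of a process by the memory needed to predict it~\cite{crutchfield}, and quantum models can need far less memory than classical ones~\cite{gu}. Elliott~\cite{elliott} recently extended this programme to \emph{quantum space series}, which are stationary sequences of correlated quantum outputs. For memoryful series with a finite-dimensional, primitive causal model, he showed that the minimal generator is an isometry, and that its memory entropy $C_q$ is the past-future entanglement. He also asked how much of the complexity seen by an observer is due to the choice of observation, and identified observers with restricted measurements as the next thing to understand.

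Part of the answer is known for fixed measurements. These generically produce processes with infinitely many predictive states~\cite{venegas}. The complexity of trajectories has also been studied for prescribed monitoring schemes, rigorously for exact preparation in random circuits~\cite{suzuki} and numerically in Ref.~\cite{lumia}. Adaptive measurements can behave very differently. They can reduce the entanglement of trajectories~\cite{vovk}, and Karasik and Wiseman showed that they allow one classical bit to track any ergodic open qubit exactly in continuous time~\cite{karasik}. For a $D$-level system, parameter counting in that setting suggests about $D^2$ classical states, or $2\log_2D$ bits. Warszawski and Wiseman proved by computer algebra, in small dimension, that more than $D$ states can be needed~\cite{warszawski}. We know of no earlier bound that forces more than logarithmically many bits when the observer may both adapt and make errors.

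Our main result concerns discrete-time generators drawn from the Haar measure, with fixed output dimension $d$ and large memory dimension $D$. For $d\geq3$, tracking such a generator at fixed fidelity by measurements of single outputs takes $\sqrt D$ bits, up to logarithmic factors. This is exponentially more than $C_q$, and quadratically less than is needed to describe an arbitrary state of the memory. The lower bound holds for all $d\geq2$ and covers all adaptive strategies at once. A weaker power of $D$ persists for observers with a small quantum register.

Section~\ref{sec:framework} recalls the generators. Section~\ref{sec:tracking} defines observers and states the results, Sec.~\ref{sec:examples} treats two examples, and Sec.~\ref{sec:discussion} discusses limitations. The two theorems are proved in the Appendices.

\section{Framework}
\label{sec:framework}

A junk-free generator is an isometry
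\begin{equation}
V=\sum_{x=1}^dA_x\otimes\ket{x}:\ \mathbb C^D\to\mathbb C^D\otimes\mathbb C^d .
\end{equation}
At each timestep the same $V$ acts on the memory $\mathsf M$ and emits one output. If the outputs are ignored, the memory evolves under the channel $\Phi(\rho)=\sum_xA_x\rho A_x^\dagger$. The generator is primitive if $\Phi^t(\rho)$ tends to one full-rank state $\sigma_\pi$ for every $\rho$. It is then the minimal model of its output sequence~\cite{elliott}, whose quantum statistical and topological complexities are $C_q=S(\sigma_\pi)$ and $D_q=\log_2D$.

We fix $d$ and draw $V$ once from the Haar measure. Primitivity is generic~\cite{mps}, and so holds almost surely. A property holds for \emph{typical} $V$ if its probability tends to one as $D\to\infty$. Lemma~\ref{lem:short}(a) below shows that typically
\begin{equation}
\label{eq:Cq}
C_q=\log_2D-O(\log\log D).
\end{equation}
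Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

\section{Tracking a Quantum Space Series}
\label{sec:tracking}

\subsection{Formalism}

\begin{Def}
An observer with a register of dimension $Q$ applies, at each timestep, a quantum instrument with finitely many outcomes to the register and the newest output. Only the register and the outcome are kept. The instrument may depend on $V$, the time, private randomness, and all earlier outcomes. The observer is \emph{local} if $Q=1$.
\end{Def}

A local observer thus measures each output with an adaptively chosen POVM.

\begin{Def}
A $b$-bit summary at time $T$ is a variable $Z$ with at most $2^b$ values, computed from the observer's randomness and first $T$ outcomes. Let $Z=z$ have probability $p_z$ and leave the memory in state $\sigma_z$. The tracking fidelity is
\begin{equation}
F=\sum_zp_z\max_{\|\phi\|=1}\bra{\phi}\sigma_z\ket{\phi}.
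\end{equation}
\end{Def}

A summary limits only what is retained at time $T$. A more restricted object is a \emph{finite-state} local observer. Its internal state selects the POVM, and is updated from the outcome by a fixed stochastic rule.

\begin{Def}
The tracking complexity $b_f$ is the least $b$ for which some local observer with $2^b$ internal states achieves $\liminf_{T\to\infty}F\geq f$. Here the internal state serves as the summary, and the memory starts in $\sigma_\pi$.
\end{Def}

Although these definitions refer to the generator, knowing its memory is the same as knowing the future of the sequence.

\begin{prop}
\label{prop:info}
For a primitive generator, the mutual information between a summary and all later, unmeasured outputs is $I(Z;\overrightarrow\rho)=I(Z;\mathsf M)$, and this is at most $\log_2(DF)$.
\end{prop}
\begin{proof}
Purify a memory state $\sigma$ and emit $L$ outputs. Their entropy equals that of the reference and final memory together, which tends to $S(\sigma)+C_q$ by primitivity (compare Ref.~\cite{elliott}, Proposition 6). Applying this to each $\sigma_z$ and to their average gives the equality. The bound follows from $S(\sigma_z)\geq-\log_2\|\sigma_z\|$ and concavity of the logarithm.
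\end{proof}

\subsection{Tracking Complexity}

Let $\Lambda=(\ln D)^{64}$. We have not tried to optimise the exponent.

\begin{thm}
\label{thm:lower}
Fix $d\geq2$. For typical $V$, the following hold for every initial state, every $T\geq\sqrt D$, every $b\geq0$ and every $b$-bit summary at time $T$.

(a) Every local observer has $F\leq\Lambda(1+b)^2/D$.

(b) Every observer with a register of dimension $Q$ has $F\leq\Lambda Q^3(1+b)^3/D$.
\end{thm}

\begin{thm}
\label{thm:upper}
Fix $d\geq3$. For typical $V$ there is a finite-state local observer with at most $(\ln D)^C\sqrt D$ bits of memory that achieves $\liminf_{T\to\infty}F\geq1-1/D$ from every initial state. It measures every output with the same POVM, which does not depend on $V$ or $D$.
\end{thm}

The square root arises as follows. The operator applied to the memory by $n$ outcomes has about $D/n$ significant singular values. This is the purification law found by Fidkowski, Haah and Hastings for dynamics drawn afresh at each step~\cite{fhh}. The state is therefore described by the last $n$ outcomes and about $D/n$ amplitudes, and the total is smallest at $n=\sqrt D$. Conversely, along a run of $n$ outcomes the observer has about $n$ parameters to adjust. These buy a squared overlap of about $n/D$ with a chosen direction, which later steps amplify by at most about $n$. The difficulty in proving this is that one matrix is used at every step, and the observer knows it.

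\begin{Cor}
Fix $d\geq3$ and $0<f<1$. For typical $V$,
\begin{equation}
\log_2b_f=\tfrac12C_q+O(\log C_q).
\end{equation}
\end{Cor}
\begin{proof}
The theorems give $\sqrt{fD/\Lambda}-1\leq b_f\leq(\ln D)^C\sqrt D$. Now use Eq.~\eqref{eq:Cq}.
\end{proof}

Since $b_f$ counts bits, the number of classical states is doubly exponential in $C_q$. By Theorem~\ref{thm:lower}(b), an observer with $(1/3-\varepsilon)C_q$ qubits still needs $D^{\varepsilon-o(1)}$ bits.

\subsection{Informational Consequences}

The lower bound does not depend on measuring memory by its size rather than its entropy.

\begin{Cor}
Fix $d\geq2$. For typical $V$, any summary of a local observer at time $T\geq\sqrt D$ with $F\geq f$ has Shannon entropy $H(Z)\geq\frac f2\big(\sqrt{fD/(2\Lambda)}-1\big)$.
\end{Cor}
\begin{proof}
For $b>0$, the values with $p_z<2^{-b}$ have total probability at most $H(Z)/b$. Merging them into the most likely value leaves a $b$-bit summary, so $f\leq H(Z)/b+\Lambda(1+b)^2/D$. Take $1+b=\sqrt{fD/(2\Lambda)}$. If this $b$ is not positive there is nothing to prove.
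\end{proof}

Nor can a small memory capture an appreciable fraction of the predictive information.

\begin{Cor}
\label{cor:info}
Fix $d\geq2$. For typical $V$, any $b$-bit summary of a local observer at time $T\geq\sqrt D$ satisfies
\begin{equation}
I(Z;\overrightarrow\rho)\leq2\log_2(1+b)+O(\log\log D).
\end{equation}
\end{Cor}
\begin{proof}
Combine Proposition~\ref{prop:info} with Theorem~\ref{thm:lower}(a).
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{A collective observer}

Start any primitive generator in a purification of $\sigma_\pi$, and store $L$ outputs coherently. As $L\to\infty$, the reference and the final memory approach a product state. By Uhlmann's theorem, an operation on the stored outputs then extracts an approximate purification of the final memory. Measuring it in the Schmidt basis gives a summary with $D$ values, for which $F\to1$ and $I(Z;\overrightarrow\rho)\to C_q$.

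Thus $D_q$ classical bits extracted from the past can specify the memory state and carry $C_q$ bits about the future. For typical $V$, Corollary~\ref{cor:info} says that the same number of bits, extracted by any adaptive local measurements, carry only $O(\log C_q)$.

\subsection{Trajectories of a many-qubit memory}

Let the memory consist of $\log_2D$ qubits, initially in a pure state. A local observer using rank-one POVMs produces a pure trajectory $\psi_T$, that is, an adaptive unravelling of $\Phi$. Can the unravelling be chosen so that $\psi_T$ is easy to prepare?

The states prepared from a fixed product state by $s$ two-qubit gates, $1\leq s\leq D$, have a $1/D$-net with at most $2^{Cs\ln D}$ elements. Let $Z$ label the element closest to $\psi_T$. For typical $V$ and $T\geq\sqrt D$, Theorem~\ref{thm:lower}(a) bounds the mean of the best fidelity attainable with $s$ gates by $C\Lambda s^2(\ln D)^2/D$. Every such unravelling therefore needs $D^{1/2-o(1)}$ gates at constant mean fidelity. The same argument applies to any family of trial states with a small net, even one designed with knowledge of $V$.

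\section{Discussion}
\label{sec:discussion}

For a typical generator with $d\geq3$, optimising over all local measurements improves on one fixed POVM by at most a power of $\log D$. The exponential excess over $C_q$ is therefore a property of the sequence together with the restriction to local measurements. It cannot be blamed on a poor choice of basis.

The lower bounds concern the conditional quantum state of the future. They do not apply to the easier task of predicting only the outcomes of one's own measurements. They are also asymptotic, with large logarithmic factors, and we have not proved the matching upper bound for $d=2$.

Several questions remain. A register of $D_q$ qubits can hold a purification of the generator's memory indefinitely~\cite{absorber}, whereas Theorem~\ref{thm:lower}(b) reaches only a third of that size. It would be interesting to locate the transition. We also do not know whether $\sqrt D$ bits suffice, up to logarithms, for every generator. Continuous-time monitoring and generators built from local circuits are natural next cases.

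\appendix

\section{Proof of Theorem~\ref{thm:lower}}

Take $D$ large, and set
\begin{equation}
\ell=\lceil(\ln D)^5\rceil,\qquad\epsilon=e^{-\ell^2}.
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. To \emph{round} a unit vector, unit-norm matrix or isometry with $k$ entries is to replace it by a nearest point in a fixed $\epsilon$-net of such objects. The net can be chosen with at most $e^{Ck\ell^2}$ points.

For a vector $\xi\in(\mathbb C^d)^{\otimes m}$, said to have \emph{length} $m$, define
\begin{equation}
B(\xi)=d^{m/2}\sum_{x_0,\dots,x_{m-1}}\overline{\xi_{x_0\dots x_{m-1}}}\,A_{x_{m-1}}\cdots A_{x_0}.
\end{equation}
The \emph{width} of $\xi$ is its largest Schmidt rank across a cut in time. Its \emph{slices} $\xi^x$ are defined by $\xi=\sum_x\ket x\otimes\xi^x$, where $x$ labels the earliest output. A \emph{letter} is a unit vector $u\in\mathbb C^d$, so that $\|B(u)\|^2\leq d$. A \emph{word} is a product $u_0\otimes\dots\otimes u_{m-1}$ of letters, and for a word we put $B_{s:t}=B(u_{t-1})\cdots B(u_s)$.

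We use two standard facts about a Haar unitary of dimension $dD$. First, a $C$-Lipschitz function of it, in Hilbert-Schmidt norm, deviates from its mean by $s$ with probability at most $2e^{-cDs^2}$ (Ref.~\cite{meckes}, Theorem 5.17). The same holds on spheres of dimension at least $D/2$. Second, suppose the unitary or its inverse is queried on a sequence of vectors, each chosen using the earlier answers. Conditionally on the answers, it is known on one subspace and is Haar distributed from the complement of that subspace to the complement of its image. This follows by invariance, one query at a time. Conditioning of this kind is familiar from the analysis of iterations with random matrices~\cite{bolthausen}.

\subsection{Two tools}

\begin{Lem}
\label{lem:query}
Let $G$ be a fixed isometry into $\mathbb C^D$ with at most two columns. Let $e_1,\dots,e_N$ be orthonormal, with each $e_j$ determined by $Ve_1,\dots,Ve_{j-1}$. Let $W$ have as columns those of $G$ and the vectors $\sqrt dA_xe_j$, and put $H=W^\dagger W-I$. Group the indices $j$ into consecutive pairs, and let $H_t$ be the diagonal block of $H$ belonging to pair $t$. For $\kappa\geq N$, with probability at least $1-e^{-\kappa}$,
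\begin{equation}
\|H\|\leq\delta,\qquad\sum_t\|H_t\|^2\leq\delta^2,\qquad\text{where }\delta=C\sqrt{\kappa/D}.
\end{equation}
\end{Lem}
\begin{proof}
The answers $(Ve_j)$ form a Haar isometry. Hence $H$ has mean zero, and it is a $C$-Lipschitz function of that isometry because $\|W\|\leq C$. Apply concentration to $\bra zH\ket z$, for $z$ in a $1/4$-net of $e^{CN}$ unit vectors. This gives the first bound. Concentration also shows that each entry of $H$ has mean square at most $C/D$. The Lipschitz function $(\sum_t\|H_t\|_2^2)^{1/2}$ thus has mean at most $C\sqrt{N/D}$, which gives the second.
\end{proof}

\begin{Lem}
\label{lem:boost}
Let $\mathcal N$ be a random seminorm on $\mathbb C^D$ such that $\Pr[\mathcal N(g)>a]\leq p$ for each fixed unit vector $g$. For $0<\theta\leq1/2$, we have $\Pr[\max_{\|g\|=1}\mathcal N(g)>a/\sqrt\theta]\leq pe^{2\theta D}$.
\end{Lem}
\begin{proof}
By duality there is a unit vector $h$ with $\mathcal N(g)\geq|\ip hg|\max\mathcal N$ for all $g$. An independent uniform $g$ has $|\ip hg|^2\geq\theta$ with probability $(1-\theta)^{D-1}\geq e^{-2\theta D}$.
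\end{proof}

\subsection{Short sequences}

For a projector $P$, let $\Phi_P(\rho)=\Phi(P\rho P)$. Put $t_0=\lfloor\log_d(D/\ln^2D)\rfloor$.

\begin{Lem}
\label{lem:short}
For typical $V$ and all states $\rho$:

(a) $\|\Phi^t(\rho)\|\leq C(\ln D)^4/D$ for $t\geq t_0$.

(b) $\Tr\,\Phi_P^\ell(\rho)\leq D^{-10}$ for every projector $P$ of rank at most $D/\ell$.

(c) $\|B_{0:\ell}\|^2\leq d^\ell D^{-10}$ for every word of length $\ell$.
\end{Lem}
\begin{proof}
(a) Fix a unit vector $g$. Query an orthonormal basis for the span of all $A_{x_{t-1}}\cdots A_{x_0}g$ with $t<t_0$, in order of increasing $t$, padding the list to $d^{t_0}$ vectors. Lemma~\ref{lem:query} with $\kappa=3D/\ln^2D$ gives $\delta=C/\ln D$. If $\rho$ is supported on the queried span, then $\Phi(\rho)=d^{-1}W(0\oplus(I_d\otimes\rho))W^\dagger$, so $\|\Phi(\rho)\|\leq(1+\delta)\|\rho\|/d$. Therefore $\|\Phi^{t_0}(\ket g\bra g)\|\leq C\ln^2D/D$. The square root of the left side is a seminorm in $g$, being the norm of the matrix with columns $A_{x_{t_0-1}}\cdots A_{x_0}g$. Lemma~\ref{lem:boost} with $\theta=1/\ln^2D$ proves (a) for all pure states at $t=t_0$. Mixed states and later times follow.

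(b) Let $\rho_t=\Phi_P^t(\rho)$ and $a_t=\Tr[(I-P)\rho_t]=\Tr\rho_t-\Tr\rho_{t+1}$. The gentle measurement inequality $\|\rho_t-P\rho_tP\|_1\leq2\sqrt{a_t}$ gives $\|\rho_{t_0}-\Phi^{t_0}(\rho)\|_1\leq2\sum_{t<t_0}\sqrt{a_t}$. By (a),
\begin{equation}
\tfrac12\leq\Tr[(I-P)\Phi^{t_0}(\rho)]\leq2\sum_{t\leq t_0}\sqrt{a_t}.
\end{equation}
So every $t_0+1$ steps remove at least a fraction $1/(16(t_0+1))$ of the trace. After $\ell$ steps at most $e^{-c\ell/\ln^2D}$ remains.

(c) Each letter extends to a basis, so $d^{-t_0}B_{0:t_0}\rho B_{0:t_0}^\dagger\leq\Phi^{t_0}(\rho)$. By (a), $\|B_{0:t_0}\|^2\leq d^{t_0}/2$. Multiply these bounds along the word.
\end{proof}

A rank-one POVM can be written as $\{d\mu_y\ket{u_y}\bra{u_y}\}$, where $\mu$ is a probability distribution. For a local observer using such POVMs, define the \emph{reference law}, with expectation $\E_0$, by drawing each outcome from the current $\mu$. Given the past,
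\begin{equation}
\label{eq:ref}
\E_0\ket u\bra u=I/d,\qquad\E_0B(u)^\dagger B(u)=I,\qquad\E_0B(u)\rho B(u)^\dagger=\Phi(\rho).
\end{equation}
If the memory starts in $\psi$, the true law of $t$ outcomes has density $\|B_{0:t}\psi\|^2$ with respect to the reference law. We write $\E$ for the true expectation.

Call a word of length $m$ \emph{aperiodic} if
\begin{equation}
\prod_{j=0}^{\ell-1}|\ip{u_{s+j}}{u_{t+j}}|\leq D^{-2}\qquad\text{for all }0\leq s<t\leq m-\ell,
\end{equation}
and \emph{weakly aperiodic} if this holds with $2D^{-2}$. Both properties pass to subwords. By Eq.~\eqref{eq:ref}, the square of the product has reference mean $d^{-\ell}$, given the letters before time $t$. By Lemma~\ref{lem:short}(c) its true mean is at most $D^{-10}$. Markov's inequality and a union bound now show that, for any such observer and under either law,
\begin{equation}
\label{eq:aper}
\Pr[\text{a given run of at most $D$ letters is not aperiodic}]\leq D^{-4}.
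\end{equation}

\subsection{Long sequences}

\begin{Lem}
\label{lem:gram}
Fix a $D\times2$ isometry $G$ and a weakly aperiodic word of length $m$, and put $G_t=B_{0:t}G$. Let $2m\leq\kappa\leq D/(m\ell^3)$. With probability at least $1-e^{-\kappa}$, we have $\|G_t^\dagger G_t-I\|\leq1/\ell$ for all $t\leq m$, and for $t<m$
\begin{equation}
\label{eq:incr}
G_{t+1}^\dagger G_{t+1}-G_t^\dagger G_t=K_th_tK_t+O(\ell\kappa/D),\qquad K_t=I+O(1/\ell).
\end{equation}
Here $h_t$ is distributed as $d\,X^\dagger(I\otimes\ket{u_t}\bra{u_t})X-I$, with $X$ a Haar $dD\times2$ isometry.
\end{Lem}
\begin{proof}
At step $t$, let $P_t$ project onto the earlier queries. Take a polar decomposition $(I-P_t)G_t=E_tK_t$, with $K_t\geq0$ and $E_t$ an isometry orthogonal to the earlier queries. Query both columns of $E_t$. We work on the event of Lemma~\ref{lem:query}, where now $\delta\leq C/\sqrt{m\ell^3}$. Let $c_t$ be the coefficient matrix of $G_t$ in the queried basis. Then $G_{t+1}=W(0\oplus(\bar u_t\otimes c_t))$.

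For $k\leq m$, write $(G_0,\dots,G_k)=WL$ accordingly, and let $\Gamma=(G_s^\dagger G_t)_{s,t\leq k}$. We have $L^\dagger L=\Gamma^0+\mathcal S(\Gamma)$. Here the only non-zero block of $\Gamma^0$ is the identity at $(0,0)$, while $\mathcal S(\Gamma)$ has vanishing zeroth row and column and
\begin{equation}
\mathcal S(\Gamma)_{s+1,t+1}=\ip{u_t}{u_s}\Gamma_{st}.
\end{equation}
The map $\mathcal S$ is a shift combined with entrywise multiplication by a Gram matrix of unit vectors, so it does not increase the operator norm. In particular $\|L\|^2\leq\|\Gamma\|$. Iterating $\Gamma=\Gamma^0+\mathcal S(\Gamma)+L^\dagger HL$ gives
\begin{equation}
\Gamma=\sum_{j<\ell}\mathcal S^j(\Gamma^0)+\mathcal S^\ell(\Gamma)+\sum_{j<\ell}\mathcal S^j(L^\dagger HL).
\end{equation}
The first term is block diagonal. By weak aperiodicity, each off-diagonal block of the second has norm at most $2D^{-2}\|\Gamma\|$. The third has norm at most $\ell\delta\|\Gamma\|$. Hence the off-diagonal part of $\Gamma$ has norm at most $3\ell\delta\|\Gamma\|$.

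Suppose inductively that $\|\Gamma_{tt}-I\|\leq1/2$ for all $t\leq k$, where $k<m$. Since $\ell\delta=o(1)$, the spectrum of $\Gamma$ lies in $[1/4,2]$. For $t\leq k$ it follows that $P_t$ projects onto the columns of $G_0,\dots,G_{t-1}$, and that $\|P_tG_t\|\leq12\ell\delta$. Thus $c_t$ consists of the block $K_t$ and a remainder of norm at most $12\ell\delta$. Therefore
\begin{equation}
G_{t+1}^\dagger G_{t+1}-G_t^\dagger G_t=(\bar u_t\otimes c_t)^\dagger H(\bar u_t\otimes c_t)=K_th_tK_t+O(\ell\delta^2),
\end{equation}
where $h_t=E_t^\dagger B(u_t)^\dagger B(u_t)E_t-I$ is a compression of $H_t$. The sum of these increments has norm at most $2\sqrt m\,\delta+Cm\ell\delta^2\leq1/\ell$, which closes the induction. Finally, $K_t^2=G_t^\dagger G_t-G_t^\dagger P_tG_t=I+O(1/\ell)$, and $X=VE_t$ is Haar distributed.
\end{proof}

We treat the two parts of the theorem together, through two regimes. In both, $n\geq\ell$.
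\begin{itemize}
\item[(a)] $Q=1$ and $n\leq\sqrt D/\ell^3$. The \emph{admissible} vectors are the multiples of aperiodic words of length at most $n$. Put $M^2=n\ell^4$.
\item[(b)] $n^3Q^2\ell^3\leq D$. All vectors of length at most $n$ and width at most $Q$ are admissible. Put $M^2=n^2\ell^4$.
\end{itemize}
Define $\alpha^2=nQ^2\ell^4/D$ and $\beta=\alpha M$. In both regimes $M^2\leq D$ and $\alpha\leq1$.

\begin{Lem}
\label{lem:norm}
For typical $V$, the following holds for all $n,Q$ in either regime. Each admissible unit vector $\xi$ of positive length has a rounding $\tilde\xi$ of the same length, taken from a fixed set of $e^{CnQ^2\ell^2}$ unit vectors of width at most $Q$, such that
\begin{equation}
\|B(\xi)\|\leq M,\qquad\|B(\xi)-B(\tilde\xi)\|\leq D^2\epsilon,\qquad\sum_x\|B(\tilde\xi^x)\|^2\leq M^2.
\end{equation}
In regime (a) we also have $\|B(\xi)\|_2^2\leq3D$.
\end{Lem}
\begin{proof}
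(a) Round each letter. The result is weakly aperiodic. Put $\kappa=D/(n\ell^3)\geq n\ell^3$. For a fixed weakly aperiodic word $w$ of length at most $n$ and a fixed unit vector $g$, Lemma~\ref{lem:gram} gives $\|B(w)g\|^2\leq2$ except with probability $e^{-\kappa}$. Apply this to $D$ basis vectors, and also apply Lemma~\ref{lem:boost} with $\theta=\kappa/(4D)$. We obtain $\|B(w)\|_2^2\leq2D$ and $\|B(w)\|^2\leq8n\ell^3$, except with probability $2e^{-\kappa/2}$. This permits a union bound over $n$ and over the $e^{Cn\ell^2}$ weakly aperiodic words with rounded letters. Expanding each factor as $B(\tilde u)+B(u-\tilde u)$, and bounding the intervening subwords by $\sqrt D$, gives
\begin{equation}
\|B(\xi)-B(\tilde\xi)\|\leq\sum_{k\geq1}(n\sqrt d\,\epsilon)^kD^{(k+1)/2}\leq D^2\epsilon .
\end{equation}
The slices of $\tilde\xi$ are multiples of a subword, so all the claims follow.

(b) Fix $g$ and a unit vector $\xi$. Let $\Xi_t$ be the support of $\xi$ on its first $t$ factors, so that $\dim\Xi_t\leq Q$ and $\Xi_{t+1}\subseteq\Xi_t\otimes\mathbb C^d$. Query the spaces $B(\Xi_t)g$ in turn, padding to $nQ$ vectors, and take $\kappa=D/n^2\geq nQ^2\ell^3$. By Lemma~\ref{lem:query}, the squared norm of the map $\zeta\mapsto B(\zeta)g$ on $\Xi_t$ grows by a factor of at most $1+\delta=1+C/n$ per step. Hence $\|B(\xi)g\|\leq C$. Lemma~\ref{lem:boost} with $\theta=1/(4n^2)$ gives $\|B(\xi)\|\leq Cn$, except with probability $e^{-\kappa/2}$.

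A unit vector of width at most $Q$ is a sequential product of isometries with bond dimensions at most $Q$~\cite{mps}. Round each isometry. By a union bound, the estimate holds for all rounded vectors and all $n,Q$. Telescoping writes $\xi-\tilde\xi$ as a sum of at most $n$ vectors of width at most $Q$ and norm at most $\epsilon$. The supremum $M_*$ of $\|B(\xi)\|$ over admissible unit vectors therefore obeys $M_*\leq Cn+n\epsilon M_*$, so $M_*\leq M$. The other claims follow, as slices are admissible.
\end{proof}

\subsection{Outside a small subspace, no state can be steered}

This is the main step. We must treat all starting states at once, including those correlated with $V$. We confine the effect of that correlation to a small subspace, in the spirit of the presampling method for random oracles with advice~\cite{unruh}.

Take $\Psi\in\mathbb C^D\otimes\mathbb C^Q$, a projector $P$ on $\mathbb C^D$, and operators $O_k:\mathbb C^d\otimes\mathbb C^Q\to\mathbb C^Q$. Define
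\begin{equation}
\label{eq:killed}
\chi_0=\Psi,\qquad\chi_{k+1}=(I\otimes O_k)(VP\otimes I)\chi_k,\qquad e_k=((I-P)\otimes I)\chi_k=\sum_ae_k^a\otimes\ket a .
\end{equation}
Thus $e_k$ is the part of the state that first leaves $P$ at step $k$. Put $\pi_k=\prod_{j<k}\|O_j\|$.

\begin{Lem}
\label{lem:key}
For typical $V$, the following holds for all $n,Q$ in either regime. For all unit vectors $\Psi$ and $\phi\in\mathbb C^D$ there is a projector $P$ of rank at most $D/\ell$ such that
\begin{equation}
\label{eq:key}
|\bra\phi B(\xi)\ket{e_k^a}|\leq\big(\beta\|e_k^a\|+D^3\epsilon\,\pi_k\big)\|\xi\|
\end{equation}
for every $k<\ell$, all $O_0,\dots,O_{k-1}$, every $a$, and every admissible $\xi$ of positive length.
\end{Lem}
\begin{proof}
\emph{Reduction to finitely many tests.} By homogeneity assume $\|\xi\|=\|O_j\|=1$. Round $\Psi$, $\phi$, $\xi$ and the $O_j$. For any $P$, the vector $e_k^a$ has norm at most one and moves by at most $\ell\epsilon$. By Lemma~\ref{lem:norm}, the term $D^3\epsilon$ covers all rounding errors.

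So fix rounded $\Psi$ and $\phi$. A \emph{test} is a choice of $k$, $a$, rounded $O_j$ and rounded $\xi$. There are at most $e^{CnQ^2\ell^2}$ tests. For any $\zeta$ put $\phi(\zeta)=B(\zeta)^\dagger\phi$. If $\zeta$ has positive length, then
\begin{equation}
\label{eq:back}
\phi(\zeta)=\sqrt d\,V^\dagger v(\zeta),\qquad v(\zeta):=\sum_x\phi(\zeta^x)\otimes\ket x .
\end{equation}
Say that $P$ \emph{fails} a test if
\begin{equation}
|\ip{\phi(\xi)}{e_k^a}|>\alpha\|v(\xi)\|\,\|e_k^a\| .
\end{equation}
Roundings of admissible vectors have $\|v(\xi)\|\leq M$. It therefore suffices to find a $P$ of rank at most $D/\ell$ that fails no test.

\emph{Building $P$.} Let the vector $\xi$ of a test have length $m$. Choose a basis for its support on the last $t$ factors, for each $1\leq t\leq m$, taking $\xi$ itself for $t=m$. Let $\mathcal Z$ be the union of these bases. It has at most $nQ$ elements, and the slices of each element lie in the support of the next shorter length.

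Start from $P=0$. While some test fails, enlarge the range of $P$ by the vectors $\phi(\zeta)$, $\zeta\in\mathcal Z$, of that test. We claim that this stops in fewer than $q=\lfloor D/(nQ\ell)\rfloor$ rounds. To see this, fix a list of $q$ tests in advance. Define $P_0=0,P_1,\dots,P_q$ by the enlargement rule, whether or not the tests fail. We bound the probability that $P_{i-1}$ fails the $i$th test for every $i$.

\emph{Revealing $V$.} Regard $\mathbb C^D$ as a subspace of $\mathbb C^{dD}$, and $V$ as the restriction of a Haar unitary $U$. In round $i$, query $U^\dagger v(\zeta)$ for $\zeta\in\mathcal Z$ in order of increasing length. Equation~\eqref{eq:back} shows that each query is determined by earlier answers. Then query $U\phi(\zeta)$ for all $\zeta\in\mathcal Z$. After round $i$, the subspace on which $U$ is known is $\mathrm{ran}\,P_i\oplus\mathcal E_i$, where $\mathcal E_i\perp\mathbb C^D$ and $\dim\mathcal E_i\leq D/\ell$. In particular $VP_i$ is known. The answers so far therefore determine the results of the first $i$ tests, and also the vector $e=e_k^a$ of the next.

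\emph{One round.} If $e=0$ the next test does not fail. Otherwise normalise $e$, which is orthogonal to $\mathrm{ran}\,P_i$. To bound the conditional probability of failure, condition further on $V_0=V(I-\ket e\bra e)$. Then $Ve$ is uniform on the unit sphere of a known subspace of dimension at least $(d-1)D-D/\ell\geq D/2$. The vector $v(\xi)$ still depends on $Ve$. However, Eq.~\eqref{eq:back} can be written as
\begin{equation}
\phi(\zeta)=\sqrt d\,V_0^\dagger v(\zeta)+\ip e{\phi(\zeta)}\,e .
\end{equation}
By induction on length, $v(\xi)$ is an affine function of the numbers $\ip e{\phi(\zeta)}$, $\zeta\in\mathcal Z\setminus\{\xi\}$, with known coefficients. It thus lies in a known subspace $\mathcal L$ of dimension at most $nQ$, whatever the value of $Ve$.

Failure means that $\sqrt d\,|\ip{v(\xi)}{Ve}|>\alpha\|v(\xi)\|$, so the projection of $Ve$ onto $\mathcal L$ has norm above $\alpha/\sqrt d$. That norm has mean at most $\sqrt{2nQ/D}=o(\alpha)$. By concentration, the conditional probability of failure is at most $e^{-c\alpha^2D}=e^{-cnQ^2\ell^4}$.

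\emph{Union bound.} Multiply over the $q\geq D/(2nQ\ell)$ rounds. Then sum over all lists and all rounded $\Psi,\phi$. The total is at most
\begin{equation}
\exp\big[CDQ\ell^2+qnQ^2(C\ell^2-c\ell^4)\big]\leq e^{-cD\ell^3},
\end{equation}
which can be summed over $n$ and $Q$.
\end{proof}

\subsection{Completion of the proof}

Put $J=\lceil b+\log_2D\rceil\leq2(1+b)\log_2D$ and $n=J\ell$. We may assume that the claimed bound on $F$ is below one. Then $n\leq T$, and $n,Q$ lie in regime (a) or (b), according to the part being proved.

Condition on the observer's randomness and on a pure component of the initial state. Refine the instruments so that each outcome has a single Kraus operator $O$, and let the last instrument end with a basis measurement of the register. The summary is still a function of the refined record, and the final memory state $\psi_T$ is pure. It suffices to bound $\E\max_{\phi\in\mathcal K}|\ip\phi{\psi_T}|^2$ for an arbitrary set $\mathcal K$ of at most $2^b$ unit vectors.

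Divide the last $n$ steps into $J$ windows of length $\ell$. Fix $\phi$ and a window $j$, and condition on the outcomes before it. Count time from the start of this window, where the joint state is a unit vector $\Psi$. Let $\Psi_k$ be the unnormalised state after $k$ further outcomes, so that $\|\Psi_k\|^2$ is their probability. Let $m$ be the number of steps remaining until time $T$.

The operators $O_k,\dots,O_{m-1}$ compose to a linear functional of the outputs and the register, which we write as $d^{(m-k)/2}\sum_a\bra{\xi_k^a}\otimes\bra a$. Each $\xi_k^a$ has width at most $Q$. Put $w_k^2=\sum_a\|\xi_k^a\|^2$. Taking the trace of the completeness relation shows that $w_k^2$ sums to at most $Q$ over the outcomes from step $k$ onwards. In regime (b) all $\xi_k^a$ are admissible. In regime (a) they are admissible whenever the last $n$ letters are aperiodic.

Take $P$ from Lemma~\ref{lem:key}. Equation~\eqref{eq:killed} gives
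\begin{equation}
\Psi_m=\sum_{k<\ell}\sum_aB(\xi_k^a)e_k^a+\sum_aB(\xi_\ell^a)\chi_\ell^a .
\end{equation}
When the $\xi_k^a$ are admissible, Lemmas~\ref{lem:norm} and~\ref{lem:key} therefore give $|\ip\phi{\Psi_m}|\leq\sum_{k\leq\ell}r_kw_k$, where
\begin{equation}
r_k=\beta\|e_k\|+D^4\epsilon\,\pi_k\quad(k<\ell),\qquad r_\ell=M\|\chi_\ell\| .
\end{equation}
Each $r_k$ depends only on the first $k$ outcomes of the window. Let $\rho$ be the memory marginal of $\Psi$. Summed over those outcomes, $\|e_k\|^2$ gives $\Tr\,\Phi_P^k(\rho)-\Tr\,\Phi_P^{k+1}(\rho)$, and $\pi_k^2$ gives at most $(dQ)^k$. By Lemma~\ref{lem:short}(b), $\|\chi_\ell\|^2$ sums to at most $D^{-10}$. Hence the sum of $r_k^2$ over outcomes and over $k$ is at most $3\beta^2$.

The Cauchy-Schwarz inequality now yields $|\ip\phi{\psi_T}|^2\leq X_j(\phi)Y_j$, with
\begin{equation}
X_j(\phi)=\sum_{k\leq\ell}\frac{r_k^2}{\|\Psi_k\|^2},\qquad Y_j=\sum_{k\leq\ell}w_k^2\frac{\|\Psi_k\|^2}{\|\Psi_m\|^2}.
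\end{equation}
The variable $X_j(\phi)$ is determined by the end of window $j$, and has mean at most $3\beta^2$ given the earlier outcomes. The variable $Y_j$ does not involve $\phi$, and has mean at most $(\ell+1)Q$. Taking a geometric mean over the windows,
\begin{equation}
|\ip\phi{\psi_T}|^2\leq\Big(\prod_jX_j(\phi)\Big)^{1/J}\,\frac1J\sum_jY_j .
\end{equation}
The product has mean at most $(3\beta^2)^J$. It exceeds $(6\beta^2)^J$ for some $\phi\in\mathcal K$ with probability at most $2^{b-J}\leq1/D$. Using Eq.~\eqref{eq:aper} in regime (a), we conclude that
\begin{equation}
F\leq6(\ell+1)Q\beta^2+2/D .
\end{equation}
Here $Q\beta^2$ equals $\ell^{10}J^2/D$ in regime (a), and $\ell^{11}Q^3J^3/D$ in regime (b). Both bounds of Theorem~\ref{thm:lower} follow. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Let $d\geq3$. Fix an informationally complete rank-one POVM on $\mathbb C^d$ with finitely many outcomes, and use it at every step. Under the reference law the letters are then independent. Almost surely, each of the finitely many $B(u)$ is invertible.

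\subsection{Mixing}

\begin{Lem}
\label{lem:mix}
For typical $V$ and all states $\rho$:

(a) $\Phi^{t_1}(\rho)\geq D^{-C}I$, for some $t_1\leq C\ln D$ independent of $\rho$.

(b) $\Phi^\ell(\rho)\geq\ell^{-C}P/D$, for some projector $P$ of rank at least $D-D/\ell^6$.
\end{Lem}
\begin{proof}
For $1\leq k<D$, put $s=\lfloor\min(k,D-k)/10\rfloor$ and $r=D-k-s$. We claim that there is a constant $\eta>0$ for which, typically, every projector $P$ of rank $k$ satisfies $\Phi(P)\geq\eta P'$ for some projector $P'$ of rank $k+s+1$.

If this fails, some projector $R$ of rank $r$ has $\|(R\otimes I)VP\|\leq\omega:=\sqrt{d\eta}$. The projectors of rank $k$ have an $\omega$-net in operator norm of size $(C/\omega)^{2k(D-k)}$~\cite{szarek}. Since $D-k\leq10r/9$ and $D-r\leq11k/10$, it suffices to exclude $\|(R\otimes I)VP\|\leq3\omega$ for $(C/\omega)^{5kr}$ fixed pairs.

For a fixed pair, represent $VP$ as the isometric factor of a $dD\times k$ complex Gaussian matrix $X$ with entries of variance $1/(dD)$. This factor is independent of $\|X\|$, and $\Pr[\|X\|\leq3]\geq1/2$. The probability in question is thus at most $2\Pr[\|(R\otimes I)X\|\leq9\omega]$. The block $(R\otimes I)X$ has $N=dkr$ independent entries, and rank at most $N/\max(k,dr)\leq3N/D$. On this event its squared Hilbert-Schmidt norm is at most $C\omega^2$ times its mean. A sum of $N$ standard exponential variables is below $aN$ with probability at most $(ea)^N$. The probability is therefore at most $2(C\omega)^{2dkr}$. Since $2d\geq6$ and $kr\geq D/3$, the union bound over pairs and over $k$ succeeds for a small constant $\omega$. This proves the claim.

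Every state dominates $1/D$ times a rank-one projector. Iterating the claim $O(\ln D)$ times gives (a). By Lemma~\ref{lem:short}(a), any state obtained after at least $t_0$ steps has at least $D/(2\ell)$ eigenvalues of size at least $1/(2D)$. Iterating the claim over the last $O(\ln\ell)$ of the $\ell$ steps gives (b).
\end{proof}

\subsection{Long products have small approximate rank}

Put $n=\lfloor\sqrt D/\ell^3\rfloor$.

\begin{Lem}
\label{lem:rank}
For typical $V$ there are projectors $\Pi_w$ of rank at most $20\ell^4\sqrt D$, indexed by the outcome words $w$ of length $n$, such that $\Upsilon=\E_0[B(w)^\dagger\Pi_wB(w)]$ satisfies $\Tr\,\Upsilon\geq D/(6\ell^5)$.
\end{Lem}
\begin{proof}
Let $g,h$ be an independent Haar-random orthonormal pair, and put $z_t=\ip{B_{0:t}g}{B_{0:t}h}$. First fix $g,h$ and an aperiodic word, and apply Lemma~\ref{lem:gram} with $\kappa=2n$. The error in Eq.~\eqref{eq:incr} is $o(D^{-1/2})$, and $\|h_t\|^2$ has mean at most $C/D$. Hence $\sqrt D(z_{t+1}-z_t)-\sqrt D(h_t)_{12}$ tends to zero in probability over $V$, uniformly in $g$, $h$, $t$ and the word. By conditioning on the first column of $X$, one sees that $\sqrt D(h_t)_{12}$ tends in law to a complex Gaussian of variance $1-1/d$. It follows that $|z_{t+1}-z_t|^2\geq1/(\ell D)$ with probability $1-o(1)$, again uniformly.

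Now use Eq.~\eqref{eq:aper} and Markov's inequality. For typical $V$, with probability at least $1/2$ over $g,h$, a reference word and a uniform $t<n$, the word is aperiodic and this lower bound on the increment holds.

Fix such a $V$. By Eq.~\eqref{eq:ref}, $z_t$ is a martingale under the reference law, with $z_0=0$. Let $\tau$ be the first time at which the word so far is not aperiodic, or $n$ if there is none. Martingale increments are orthogonal, so $|z_\tau|^2$ has mean at least $n/(2\ell D)$. Lemma~\ref{lem:norm} gives $|z_\tau|\leq dn\ell^4\leq D$, so words that are not aperiodic contribute at most $D^{-2}$ to this mean. For any Hermitian $A$, the mean of $|\bra gA\ket h|^2$ is at most $\|A\|_2^2/(D^2-1)$. Therefore
\begin{equation}
\label{eq:fourth}
\E_0\big[1_{\{w\text{ aperiodic}\}}\Tr(B(w)B(w)^\dagger)^2\big]\geq nD/(3\ell).
\end{equation}

For aperiodic $w$, let $\Pi_w$ project onto the eigenvalues of $B(w)B(w)^\dagger$ that are at least $n/(6\ell)$. Otherwise put $\Pi_w=0$. The rank bound follows from $\|B(w)\|_2^2\leq3D$. Since $\|B(w)\|^2\leq n\ell^4$ for aperiodic $w$, and $\E_0\|B(w)\|_2^2=D$, the left side of Eq.~\eqref{eq:fourth} is at most $nD/(6\ell)+n\ell^4\Tr\,\Upsilon$.
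\end{proof}

As $0\leq\Upsilon\leq I$, Lemmas~\ref{lem:mix}(b) and~\ref{lem:rank} give $\Tr[\Upsilon\Phi^\ell(\rho)]\geq\ell^{-C_1}$ for all states $\rho$, with $C_1$ a constant. Call $\ell+n$ consecutive steps a \emph{segment}, and $L=\lceil6\ell^{C_1+1}\rceil$ segments an \emph{epoch}. Let $\mathcal B$ be the product of the $B(u)$ over an epoch. Let $\mathcal R$ be the same product with $I-\Pi_w$ inserted after each segment, where $w$ consists of the last $n$ letters of that segment. The segments are independent under the reference law, so with $\nu=e^{-\ell}$,
\begin{equation}
\label{eq:rem}
\E_0\,\mathcal R^\dagger\mathcal R\leq(1-\ell^{-C_1})^LI\leq\nu^6I .
\end{equation}
By telescoping, $\mathcal B-\mathcal R$ has rank at most $20L\ell^4\sqrt D$. Let $\mathcal K$ be the union, over all outcome words of an epoch, of $\nu$-nets for the unit spheres of the ranges of $\mathcal B-\mathcal R$. Then $\log_2|\mathcal K|\leq\ell^C\sqrt D$.

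\subsection{The observer}

The observer stores some $\phi\in\mathcal K$ and the outcomes seen so far in the current epoch. This takes at most $\ell^C\sqrt D$ bits. After $t$ steps of the epoch, its estimate of the memory is the ray of $B_{0:t}\phi$. At the end of the epoch it draws a standard complex Gaussian vector $\gamma$ and puts $\phi'=\phi+\nu\gamma$. It then replaces $\phi$ by the element of $\mathcal K$ closest to the ray of $\mathcal B\phi'$, and erases the outcomes. This is a fixed stochastic rule on a finite set of states.

Let $\Delta$ denote the trace distance between two rays, which is the sine of their angle. Let $\psi$ be the true memory state at the start of an epoch. We may take it to be pure, by conditioning on a component of the initial state and on the record.

\emph{Old errors decay.} That fidelity cannot decrease on average under filtering is known~\cite{rouchon}. We need a rate. Write $\psi=a\phi+a'\phi^\perp$ with $\phi,\phi^\perp$ orthonormal. Put $B=B_{0:t}$ and $z=\ip{B\phi}{B\phi^\perp}$. Since $\E_0z=0$ and $\|B\|^2\leq d^t$,
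\begin{equation}
1-\E\,\Delta(B\psi,B\phi)^2=\E_0\frac{|\ip{B\phi}{B\psi}|^2}{\|B\phi\|^2}\geq|a|^2+|a'|^2d^{-t}\,\E_0|z|^2 .
\end{equation}
So the mean square error never increases. Moreover, $z=d^t\bra wA\ket w$, where $w$ is the outcome word and $A$ is the operator on $t$ outputs generated from $\ket{\phi^\perp}\bra\phi$. Informational completeness makes $\E_0|\bra uA\ket u|^2$ a positive definite form on single-output operators. Its tensor powers give
\begin{equation}
\E_0|z|^2\geq c^t\|A\|_2^2=c^t\,\Tr\big[\Phi^t(\ket\phi\bra\phi)\,\Phi^t(\ket{\phi^\perp}\bra{\phi^\perp})\big].
\end{equation}
Take $t=t_1$ in Lemma~\ref{lem:mix}(a). An epoch is longer than $t_1$, so for every non-zero $\phi'$ independent of its outcomes,
\begin{equation}
\label{eq:contract}
\E\,\Delta(\mathcal B\psi,\mathcal B\phi')^2\leq(1-D^{-C})\,\Delta(\psi,\phi')^2 .
\end{equation}

\emph{New errors are small.} The perturbation contributes $\Delta(\phi,\phi')\leq\nu\|\gamma\|$, of root mean square at most $\nu\sqrt D$. The distance from $\mathcal B\phi'$ to $\mathcal K$ is at most $\nu+\min(1,\|\mathcal R\phi'\|/\|\mathcal B\phi'\|)$. For any fixed $\mathcal B$, the component of $\phi'$ along its top right singular vector has modulus at least $\nu^2$, except with probability $\nu^2$. Off this event $\|\mathcal B\phi'\|\geq\nu^2\|\mathcal B\psi\|$. By Eq.~\eqref{eq:rem},
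\begin{equation}
\E\,\frac{\|\mathcal R\phi'\|^2}{\nu^4\|\mathcal B\psi\|^2}=\nu^{-4}\,\E_0\|\mathcal R\phi'\|^2\leq2\nu^2 ,
\end{equation}
where both means include $\gamma$. The replacement by an element of $\mathcal K$ thus has root mean square error at most $C\nu$.

Let $\Delta_j$ be the root mean square error at the start of epoch $j$. The vector $\gamma$ is independent of the outcomes, so Eq.~\eqref{eq:contract} applies to $\phi'$. The triangle inequality gives
\begin{equation}
\Delta_{j+1}\leq(1-D^{-C})^{1/2}\Delta_j+C\nu\sqrt D .
\end{equation}
Hence $\limsup_j\Delta_j^2\leq D^Ce^{-2\ell}\leq1/D$. The mean square error does not grow within an epoch, so $\liminf_{T\to\infty}F\geq1-1/D$. \qed

\end{document}
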